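# ERROR PLUS RADIUS: A SHORT PROOF OF THE REGRET BOUND FOR LLM ROUTING WITH EARLY EDGE TAKEOVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Cloud on the Clock* (Anonymous, 2027) proves a variance-dependent regret bound for an edge–cloud router with a semi-adaptive (SA) confidence radius. This radius is computed from the router's own prediction errors, so a proof must show that it covers the estimation error and also that it stays small. The existing proof treats these tasks separately and combines three concentration events. We obtain both from one recursion, by following the difference and the sum of the squared error and the squared radius. The increment of the sum is a convex combination of the increment of the difference and the squared noise. Hence one use of convexity extends the coverage argument to a variance-dependent bound on the radius. We also derive the delay-variance reduction from the law of total variance, and the kernel information bound from a geometric series. The proof is self-contained and gives the full theorem for the same algorithm and assumptions, with smaller constants and failure probability $\delta/3$.

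## 1 INTRODUCTION

An edge–cloud router chooses between a fast local model and a stronger cloud model whose delay may be heavy-tailed. Anonymous (2027), hereafter *the source paper*, hands slow cloud requests back to the edge and learns the initial route with a kernel upper confidence bound (UCB) rule. Its main result, Theorem 1, makes three claims: explicit variance bounds under takeover, an explicit regret bound valid at all horizons, and a rate at which average regret vanishes.

The existing proof meets three difficulties. First, the confidence radius is random. After proving coverage, the source paper bounds the radius by introducing a weighted noise energy and a reweighted cross term, controlling each with its own supermartingale, and recombining them. Second, takeover changes the delay distribution. This is handled by a covariance calculation and by differentiating a truncated variance. Third, the kernel has infinite rank. This is handled by splitting it into a low-rank part and a residual.

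In this work, we show that none of these constructions is needed. Our contributions are the following.

**(1) One argument for coverage and radius.** Let $W_n$ be the squared estimation error and $q_n$ the squared radius. Hoeffding's lemma controls $W_n-q_n$, and convexity transfers this control to $W_n+q_n$. The first quantity gives optimism, and the second bounds the regret of an optimistic choice.

**(2) Direct variance and information bounds.** Conditioning on whether takeover occurs gives twice the stated variance reduction. Adding the kernel's Taylor features one at a time gives the information bound with no truncation.

**(3) The theorem at full strength.** We prove all three claims, including the explicit constants. We invoke no lemma of the source paper, no self-normalized inequality, and no published information-gain estimate.

## 2 Related Work

**Noise-adaptive exploration.** The SA radius is due to Jun & Kim (2024), with weights inspired by Zhao et al. (2023). Their coverage proof combines an exponential supermartingale with the regret equality of online ridge regression (Orabona, 2019; see also Azoury & Warmuth, 2001; Dekel et al., 2012). Our treatment of $W_n-q_n$ is that argument in one-step form. To bound the radius, both Jun & Kim and the source paper pass through a weighted sum of squared noises. Equation (C.8) of the source paper already contains $W_n+q_n$ up to a constant, but its stochastic terms are bounded separately and $W_n$ is then discarded. We bound the sum in one step and keep it in the regret calculation.

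**Self-normalized concentration.** Abbasi-Yadkori et al. (2011) give the standard analysis of optimistic linear bandits, whose determinant argument we reproduce. Akhavan et al. (2025) and Janz (2026) prove variance-sensitive self-normalized inequalities in Hilbert spaces. Those results control the noise martingale, whereas the radius here is built from prediction errors. Our proof uses only scalar concentration.

**Kernel information.** Seeger et al. (2008) bound expected information by a sum of logarithms over eigenvalues. Vakili et al. (2021) and the source paper use a low-rank split. So do Janz et al. (2026), who obtain the sharp squared-exponential rate. We apply a termwise bound in the spirit of Seeger et al. to the Taylor features used in the source paper, and claim no new rate.

## 3 System Model and Problem Formulation

Sections 3 and 4 restate the setting and algorithm of the source paper, with a few symbols renamed.

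### 3.1 Online Edge-Cloud Service Process

In round $n$, the router sees $z_n\in\mathbb R^d$ with $\|z_n\|_2\le1$ and chooses $a_n\in\mathcal U=\{\mathsf{edge},\mathsf{cloud}\}$. It then observes a rating $Y_n\in[0,1]$ and a delay $D_n\in[0,D_{\max}]$. The $\sigma$-field $\mathcal G_n$ records all earlier rounds together with $z_n$ and $a_n$.

Let $D_{\rm c}$ be the time the cloud would need if it were not interrupted. A cloud request still running at time $s$ is restarted on the edge.

**Assumption 1 (Delays and timing).** *Given $\mathcal G_n$, the time $D_{\rm c}$ is Pareto:*
$$\Pr(D_{\rm c}>t\mid\mathcal G_n)=\big(x(z_n)/t\big)^{\alpha(z_n)}\qquad\text{for }t\ge x(z_n),$$
*where $0<x_-\le x(z_n)\le x_+$ and $1<\alpha_-\le\alpha(z_n)\le\alpha_+<2$. Every edge attempt, direct or after takeover, takes time at most $d_e$. The threshold satisfies*
$$4\max\{x_+,d_e\}\le s\le D_{\max}/2. \tag{1}$$

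Write $T_s$ for the delay of a cloud-initiated request. It equals $D_{\rm c}$ when $D_{\rm c}\le s$ and lies in $[s,s+d_e]$ otherwise. Deadline-only service has no takeover, and its cloud delay is $T_0=\min\{D_{\rm c},D_{\max}\}$. Let $v_0$ be the supremum of $\operatorname{Var}(T_0\mid\mathcal G_n)$ over histories and queries. Ratings, cloud times and edge times may be dependent.

### 3.2 Utility and Kernel Representation

For $\beta>0$, the utility is $U_n=Y_n-\beta D_n$. Put $B=1+\beta D_{\max}$ and $r_n=(U_n+\beta D_{\max})/B\in[0,1]$. Let $g(a,z)\in[0,1]$ be the mean normalized utility of route $a$ on query $z$, and write $\xi_n=(a_n,z_n)$. For a scale $C\ge1$ and a bandwidth $\ell>0$, the kernel is
$$\kappa\big((a,z),(a',z')\big)=\frac{C^2}{2}\,\mathbf 1\{a=a'\}\Big(1+e^{-\|z-z'\|_2^2/(2\ell^2)}\Big). \tag{2}$$
Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with feature map $\Phi(\xi)=\kappa(\xi,\cdot)$.

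**Assumption 2 (RKHS realizability).** *For all $n$, $\mathbb E[r_n\mid\mathcal G_n]=g(\xi_n)$, where $g\in\mathcal H$ and $\|g\|_{\mathcal H}\le1$.*

### 3.3 Learning Objective

The cumulative regret, in utility units, is
$$R_N=B\sum_{n\le N}\Delta_n,\qquad \Delta_n=\max_{a\in\mathcal U}g(a,z_n)-g(\xi_n)\in[0,1].$$

## 4 Online Routing with Edge Takeover

Fix $\lambda>0$ and $\delta\in(0,1)$, and put $H=\log(6/\delta)$. Write $\|f\|_V^2=\langle f,Vf\rangle$. The router starts from $V_0=\lambda I$, $\widehat g_0=0$ and $q_0=\lambda+H/2$. In round $n$ it selects
$$a_n\in\arg\max_{a\in\mathcal U}\big\{\widehat g_{n-1}(a,z_n)+\sqrt{q_{n-1}}\,u_n(a,z_n)\big\},\qquad u_n(\xi)=\|\Phi(\xi)\|_{V_{n-1}^{-1}}, \tag{3}$$
with ties going to the edge. Before feedback it fixes
$$w_n=\min\{1,1/u_n(\xi_n)\},\qquad \psi_n=w_n\Phi(\xi_n),\qquad h_n=\|\psi_n\|_{V_{n-1}^{-1}}=\min\{1,u_n(\xi_n)\}.$$
After feedback it computes the prediction error $\varepsilon_n=w_n(r_n-\widehat g_{n-1}(\xi_n))$ and updates
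$$V_n=V_{n-1}+\psi_n\otimes\psi_n,\qquad \widehat g_n=V_n^{-1}\sum_{i\le n}w_ir_i\psi_i,\qquad q_n=q_{n-1}+\rho_n\varepsilon_n^2, \tag{4}$$
where $\rho_n=h_n^2/(1+h_n^2)\le1/2$.

## 5 Theoretical Guarantees

We state three independent ingredients and then the theorem. Complete proofs are in Appendices A–C.

**Proposition 1 (Variance reduction).** *Under Assumption 1,*
$$\operatorname{Var}(T_0\mid\mathcal G_n)-\operatorname{Var}(T_s\mid\mathcal G_n)\ge\frac{s^2}{8}\Big(\frac{x_-}{s}\Big)^{\alpha_+}.$$

Let $K_N=[\kappa(\xi_i,\xi_j)]_{i,j\le N}$ and $\Gamma_N=\max\{1,\sup\frac12\log\det(I+K_N/\lambda)\}$, where the supremum runs over all sequences of $N$ route–query pairs.

**Lemma 1 (Information growth).** *For fixed $d,\ell,C,\lambda$, we have $\Gamma_N=O\big((\log(N+1))^{d+1}\big)$.*

The next lemma contains all the concentration that we need. Define
$$W_n=\|\widehat g_n-g\|_{V_n}^2,\qquad \mathcal D_n=\sum_{i\le n}\log(1+h_i^2),\qquad c=e^2-1.$$

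**Lemma 2 (Error and radius).** *Suppose that Assumption 2 holds and that $\operatorname{Var}(r_n\mid\mathcal G_n)\le\sigma^2$ for all $n$, with $\sigma$ constant. Put $b_n=2q_0+c\sigma^2\mathcal D_n$. With probability at least $1-\delta/3$,*
$$W_n\le q_n\quad\text{and}\quad W_n+q_n\le b_n\qquad\text{for all }n\ge0. \tag{5}$$

The main theorem uses the following quantities from the source paper:
$$v_s=\max\Big\{\frac{d_e^2}{4},\ v_0-\frac{s^2}{16}\Big(\frac{x_-}{s}\Big)^{\alpha_+}\Big\},\qquad \bar v_s=\Big(\frac12+\beta\sqrt{v_s}\Big)^2,$$
$$\mathcal R_N(v)=2\sqrt{\frac{2N\Gamma_N}{\log2}\Big[4(e-1)v\Gamma_N+B^2(2\lambda+2H)\Big]}.$$

**Theorem 1 (Cumulative and average regret).** *Under Assumptions 1 and 2, the router (3)–(4) has the following properties.*

*(a) For every $n$, $\operatorname{Var}(D_n\mid\mathcal G_n)\le v_s$ and $\operatorname{Var}(U_n\mid\mathcal G_n)\le\bar v_s$.*

*(b) With probability at least $1-\delta/3$, for all $N\ge1$,*
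$$R_N\le2\sqrt{\frac{2N\Gamma_N}{\log2}\Big[(e^2-1)\bar v_s\Gamma_N+B^2(\lambda+H/2)\Big]}\le\mathcal R_N(\bar v_s). \tag{6}$$

*(c) On the same event, with all parameters fixed as $N\to\infty$,*
$$R_N/N=O\big((\log(N+1))^{d+1}/\sqrt N\big)\longrightarrow0.$$

Theorem 1 of the source paper is this statement with only the outer bound in (6) and with probability $1-\delta$.

## 6 Comparison with the Existing Proof

Table 1 lists the steps that change.

*Table 1: Steps of the two proofs. Labels in the middle column refer to the source paper.*

| Task | Source paper | This paper |
|---|---|---|
| Ridge algebra | Three identities based on the ridge objective (Lemma A.1) | Expansion of one square |
| Size of the radius | Two further supermartingales, then a pathwise recombination (Lemma C.2, Proposition C.2) | One convexity inequality, which reuses the coverage estimate |
| Delay variance | Truncated moments, a covariance identity and a derivative in the truncation level (Lemma B.1) | Law of total variance |
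| Information | Truncation degree, rank count, tail estimate, and separate bounds for the two parts (Appendix C.1) | One geometric series |

Coverage, optimism and the determinant bound remain, and we prove them below. Our supermartingale has two summands, one for each inequality in (5). The saving is that the estimate for the first summand also does the work for the second.

Keeping $W_n$ in (5) is what allows this shortcut to reach the stated constant. Convexity gives $\sigma^2\mathcal D_n$ the coefficient $e^2-1$, which exceeds the source paper's $2(e-1)$. However, regret depends on $(\sqrt{q_n}+\sqrt{W_n})^2$. By (5) this is at most $2b_n$, whereas discarding $W_n$ would give only $4b_n$. The factor of two more than covers the loss.

## 7 Conclusion

The SA regret bound follows from one recursion applied to the difference and the sum of the squared error and the squared radius. Together with direct bounds on delay variance and kernel information, this proves the main theorem of *Cloud on the Clock* with no loss in generality or constants.

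## A SA CONFIDENCE COVERAGE AND RADIUS

We use two classical facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $Z$ has mean zero and lies in an interval of length at most one, then $\mathbb Ee^{tZ}\le e^{t^2/8}$ for all real $t$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale $(M_n)_{n\ge0}$ satisfies $\Pr(\exists n:M_n\ge1)\le\mathbb EM_0$.

*Proof of Lemma 2.* **The recursion.** Fix $n\ge1$ and drop the index from $\psi_n,\varepsilon_n,\rho_n$. Put
$$\nu=w_n\big(r_n-g(\xi_n)\big),\qquad p=\langle\psi,\widehat g_{n-1}-g\rangle,\qquad\text{so that }\varepsilon=\nu-p.$$
By (4), $V_n(\widehat g_n-\widehat g_{n-1})=\varepsilon\psi$. Also $V_nV_{n-1}^{-1}\psi=(1+h_n^2)\psi$, so $\langle\psi,V_n^{-1}\psi\rangle=\rho$. Expanding the square gives
$$W_n=\big\|\widehat g_{n-1}-g+\varepsilon V_n^{-1}\psi\big\|_{V_n}^2=W_{n-1}+p^2+2p\varepsilon+\rho\varepsilon^2.$$
Set $X=p^2+2p\varepsilon$, and note that $X=2p\nu-p^2=\nu^2-\varepsilon^2$. Since $q_n-q_{n-1}=\rho\varepsilon^2$,
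$$\begin{aligned}(W_n-q_n)-(W_{n-1}-q_{n-1})&=X,\\ (W_n+q_n)-(W_{n-1}+q_{n-1})&=X+2\rho\varepsilon^2=(1-2\rho)X+2\rho\nu^2.\end{aligned}\tag{A.1}$$

**Exponential moments.** Condition on $\mathcal G_n$, which fixes $p$ and $\rho$. The noise $\nu$ has mean zero and variance at most $\sigma^2$. It lies in an interval of length $w_n\le1$, and $\nu^2\le1$. Hoeffding's lemma with $t=4p$ gives
$$\mathbb E[e^{2X}\mid\mathcal G_n]=e^{-2p^2}\,\mathbb E[e^{4p\nu}\mid\mathcal G_n]\le1. \tag{A.2}$$
Because $2\rho$ and $\nu^2$ lie in $[0,1]$, convexity of the exponential gives
$$e^{2[(1-2\rho)X+2\rho\nu^2]}\le(1-2\rho)e^{2X}+2\rho e^{2\nu^2}\le(1-2\rho)e^{2X}+2\rho(1+c\nu^2).$$
Take expectations, and use (A.2) and $\rho\le-\log(1-\rho)=\log(1+h_n^2)$:
$$\mathbb E\big[e^{2[(1-2\rho)X+2\rho\nu^2]}\mid\mathcal G_n\big]\le1+2c\sigma^2\rho\le e^{2(b_n-b_{n-1})}. \tag{A.3}$$

**The supermartingale.** By (A.1)–(A.3),
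$$M_n=e^{2(W_n-q_n)}+e^{2(W_n+q_n-b_n)}$$
is a nonnegative supermartingale for the filtration $(\mathcal G_{n+1})_{n\ge0}$. Since $b_0=2q_0$ and $W_0=\lambda\|g\|_{\mathcal H}^2\le\lambda$, it starts at
$$M_0=2e^{2(W_0-q_0)}\le2e^{-H}=\delta/3.$$
By Ville's inequality, with probability at least $1-\delta/3$ we have $M_n<1$ for all $n$. Both exponents are then negative, which gives (5). □

## B DELAY VARIANCE UNDER EDGE TAKEOVER

Recall that a variable confined to an interval of length $L$ has variance at most $L^2/4$, since it stays within $L/2$ of the midpoint.

*Proof of Proposition 1.* Condition on $\mathcal G_n$ throughout, and write $x=x(z_n)$ and $\alpha=\alpha(z_n)$. The takeover event $E=\{D_{\rm c}>s\}$ has probability $\tau=(x/s)^\alpha$, and Assumption 1 gives $(x_-/s)^{\alpha_+}\le\tau\le1/4$.

On $E^c$, the delays $T_0$ and $T_s$ coincide and have a common conditional mean $\mu\le s$. On $E$, we have $T_s\in[s,5s/4]$. The tail estimate for $T_0$ is the one used in the source paper:
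$$\mathbb E[T_0\mid E]=s+\int_s^{D_{\max}}(s/t)^\alpha\,dt\ge s+\int_s^{2s}(s/t)^2\,dt=\frac{3s}{2}.$$
For $T\in\{T_0,T_s\}$, the law of total variance reads
$$\operatorname{Var}T=(1-\tau)\operatorname{Var}(T\mid E^c)+\tau\operatorname{Var}(T\mid E)+\tau(1-\tau)\big(\mathbb E[T\mid E]-\mu\big)^2.$$
The first term is the same for both delays, and $\operatorname{Var}(T_s\mid E)\le s^2/64$. Hence
$$\operatorname{Var}T_0-\operatorname{Var}T_s\ge\tau(1-\tau)\Big[\Big(\frac{3s}2-\mu\Big)^2-\Big(\frac{5s}4-\mu\Big)^2\Big]-\frac{\tau s^2}{64}.$$
The bracket equals $\frac s4(\frac{11s}4-2\mu)\ge\frac{3s^2}{16}$. The difference is therefore at least $\tau s^2(\frac34\cdot\frac3{16}-\frac1{64})=\tau s^2/8$. □

## C Regret Bounds and Convergence

Both proofs below use the rank-one determinant formula for a positive definite matrix $Q$:
$$\log\det(Q+yy^\top)-\log\det Q=\log(1+y^\top Q^{-1}y). \tag{C.1}$$

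### C.1 Proof of Lemma 1

*Proof.* Expanding $e^{\langle z,z'\rangle/\ell^2}$ shows that the Gaussian term in (2) equals $\sum_{m\in\mathbb N_0^d}\varphi_m(z)\varphi_m(z')$, where
$$\varphi_m(z)=e^{-\|z\|_2^2/(2\ell^2)}\prod_{j=1}^d\frac{(z^{(j)}/\ell)^{m_j}}{\sqrt{m_j!}}.$$
The coordinates satisfy $|z^{(j)}|\le1$, and $(e/\ell^2)^k/k!\le\exp(e/\ell^2)$ for all $k\ge0$. Thus $\varphi_m(z)^2\le\exp(de/\ell^2)\,e^{-|m|}$, where $|m|=\sum_jm_j$.

Put $A=C^2\exp(de/\ell^2)/\lambda$. By (2), $K_N/\lambda$ is a convergent sum of matrices $yy^\top$, with
$$y_i=\frac{C}{\sqrt{2\lambda}}\,\mathbf 1\{a_i=a\}\,\varphi(z_i).$$
There is one term for each of the two routes $a$ and each feature $\varphi\in\{1\}\cup\{\varphi_m\}$. We have $\|y\|^2\le AN$ for the constant feature and $\|y\|^2\le ANe^{-|m|}$ for $\varphi_m$.

Add these terms to $I$ one at a time. Every partial sum satisfies $Q\succeq I$, so by (C.1) each term raises the log-determinant by at most $\log(1+\|y\|^2)$. For $t\in(0,1]$ and $v\ge0$, we have $t\log(1+v)\le\log(1+v^t)\le v^t$. Therefore
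$$\frac12\log\det(I+K_N/\lambda)\le\frac{(AN)^t}{t}\Big(1+\sum_me^{-t|m|}\Big)=\frac{(AN)^t}{t}\Big(1+(1-e^{-t})^{-d}\Big).$$
Take $t=1/L$ with $L=\log(e+AN)$. Then $(AN)^t\le e$ and $(1-e^{-t})^{-1}=1+(e^t-1)^{-1}\le1+L$. Hence $\Gamma_N\le2e(1+L)^{d+1}$. □

### C.2 Proof of Theorem 1

*Proof.* **(a)** The route is $\mathcal G_n$-measurable. The conditional variance of $D_n$ is at most $d_e^2/4\le v_s$ on the edge route, and at most $v_s$ on the cloud route by Proposition 1. The rating has conditional variance at most $1/4$. The triangle inequality for standard deviations now gives $\operatorname{Var}(U_n\mid\mathcal G_n)\le\bar v_s$.

**(b)** Apply Lemma 2 with $\sigma^2=\bar v_s/B^2$, and work on the event (5). Let $1\le n\le N$. By Cauchy–Schwarz,
$$|\widehat g_{n-1}(\xi)-g(\xi)|\le\sqrt{W_{n-1}}\,u_n(\xi)\qquad\text{for every }\xi.$$
Since $W_{n-1}\le q_{n-1}$, each route's score in (3) is at least its mean. The selected score is thus at least $\max_ag(a,z_n)$, and
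$$\Delta_n\le\big(\sqrt{q_{n-1}}+\sqrt{W_{n-1}}\big)u_n(\xi_n)\le\sqrt{2(q_{n-1}+W_{n-1})}\,u_n(\xi_n)\le\sqrt{2b_N}\,u_n(\xi_n).$$
Also $\Delta_n\le1\le\sqrt{2b_N}$, because $b_N\ge H>1$. Together these bounds give $\Delta_n^2\le2b_Nh_n^2$.

Next take determinants on the span of $\Phi(\xi_1),\dots,\Phi(\xi_N)$, which is invariant under $V_0,\dots,V_N$. We use (C.1), then $w_n\le1$, then $\det(I+FF^\top)=\det(I+F^\top F)$:
$$\mathcal D_N=\log\det(V_N/\lambda)\le\log\det\Big(I+\frac1\lambda\sum_{n\le N}\Phi(\xi_n)\otimes\Phi(\xi_n)\Big)=\log\det(I+K_N/\lambda)\le2\Gamma_N.$$
Since $h_n^2\le1$, concavity gives $h_n^2\log2\le\log(1+h_n^2)$. Consequently
$$R_N^2\le B^2N\sum_{n\le N}\Delta_n^2\le\frac{2B^2Nb_N\mathcal D_N}{\log2}\le\frac{8N\Gamma_N}{\log2}\big[c\,\bar v_s\Gamma_N+B^2q_0\big].$$
This is the first inequality in (6). The second holds because $c=(e+1)(e-1)<4(e-1)$ and $q_0<2\lambda+2H$.

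**(c)** Since $\Gamma_N\ge1$, (6) gives $R_N/N=O(\Gamma_N/\sqrt N)$. Lemma 1 completes the proof. □
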